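\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The $n^{5/4}$ Threshold for Preserving Random Spanning Trees\\ by Independent Edge Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durfee, Peebles, Peng and Rao showed that about $n^{3/2}$ edges, sampled by leverage scores, preserve the number of spanning trees of an $n$-vertex graph and, on average over the sample, the distribution of a random spanning tree. We show that for the distribution, the right exponent under independent sampling is $5/4$.

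Our main result is a lower bound on the complete bipartite graph $K_{n/2,n/2}$. Suppose a sparsifier treats the edges independently and keeps $o(n^{5/4})$ of them in expectation, or consists of $o(n^{5/4})$ i.i.d.\ draws. Then its random spanning tree is at total variation distance $1-o(1)$ from uniform. The sampling probabilities and the new weights are arbitrary, and the weights may be random and biased.

Conversely, on every connected weighted graph, $s$ draws by $(1\pm\epsilon)$-approximate leverage scores, with $\epsilon\le1/2$, give distance $O(\min\{1,\,n^{5/2}/s^2+\epsilon n^{3/2}/s\})$. For $s\ge n^{5/4}$ we construct multigraphs on which this bound is tight up to a constant factor.
\end{abstract}

\section{Introduction}

A connected graph $G$ with positive edge weights $w$ defines a distribution $\mu_G$ on its spanning trees:
\[
\mu_G(T)=\frac{1}{\cT_G}\prod_{e\in T}w_e,\qquad \cT_G=\sum_T\prod_{e\in T}w_e .
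\]
When $G$ is dense, it is natural to sample from $\mu_G$ in two stages. One first picks a sparse, reweighted random subgraph $H$, and then picks a tree from $\mu_H$. Any single $H$ misses almost all trees of $G$, but the average of $\mu_H$ over $H$ can still be close to $\mu_G$.

Durfee, Peebles, Peng and Rao~\cite{DPPR17} proved that this happens when $H$ consists of about $n^{3/2}$ edges drawn by leverage scores. They deduced it from the concentration of the tree count $\cT_H$. That argument cannot go below $n^{3/2}$, because at this density the tree count of a random subgraph of the complete graph stops being concentrated~\cite{Jan94}. This leaves two questions. Does the tree distribution break down together with the tree count? And could some other choice of probabilities and weights preserve it with nearly linearly many edges, as is possible for the Laplacian quadratic form~\cite{SS11}?

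In this paper we show that both answers are no. The sampler of~\cite{DPPR17} preserves the tree distribution down to $n^{5/4}$ edges, and no independent sampler does so with fewer in the worst case.

\subsection{Our Results}

Let $H$ be a random weighted multigraph whose edges are copies of edges of $G$. Draw $H$, draw $T\sim\mu_H$, and output $T$ as a tree of $G$. If $H$ is disconnected, output a failure symbol $\perp$. We write $\nu$ for the law of the output, and call $d_{TV}(\mu_G,\nu)$ the \emph{error}.

A lower bound must restrict how $H$ is generated, since $H\sim\mu_G$ has $n-1$ edges and no error. We require only independence.

\begin{definition}\label{def:scheme}
An \emph{independent scheme of size $s$} is one of the following.
\begin{enumerate}
\item A \emph{product scheme} gives the edges independent random weights $W_e\in[0,\infty)$ with $\sum_e\Pr[W_e>0]\le s$. Edges of weight $0$ are deleted.
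\item An \emph{i.i.d.\ scheme} draws $s$ pairs (edge, positive weight) independently from one distribution.
\end{enumerate}
The distributions may depend on $G$ in any way.
\end{definition}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n$ be even, let $G$ be the unweighted graph $K_{n/2,n/2}$, and let $s\ge n-1$. The error $\delta$ of any independent scheme of size $s$ satisfies
\begin{enumerate}
\item $\delta\ge 1-C\exp(-c\,n^{5/2}/s^2)$, and
\item $\delta\log(\ee/\delta)\ge c\min\{1,\,n^{5/2}/s^2\}$, provided that $s\le c\,n^{4/3}$.
\end{enumerate}
\end{theorem}

So error $\delta\le1/2$ requires $s=\Omega\big(\min\{n^{4/3},\,n^{5/4}/\sqrt{\delta\log(1/\delta)}\}\big)$. The scheme need not be unbiased, and $H$ need not approximate $G$ spectrally.

The matching upper bound uses \emph{importance sampling}: draw $s$ edges independently from a distribution $p$, and give each drawn copy of $e$ the weight $w_e/(sp_e)$. Let $\tau_e$ be the leverage score of $e$. We say that $p$ is \emph{$\epsilon$-accurate} if $p_e\propto\widetilde\tau_e$ for some values $\widetilde\tau_e\in[(1-\epsilon)\tau_e,(1+\epsilon)\tau_e]$. For such $p$ this is the routine \textsc{IdealSparsify} of~\cite{DPPR17}, up to a common factor in the weights that does not affect $\mu_H$.

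\begin{theorem}\label{thm:upper}
For every connected weighted graph on $n$ vertices and every $0\le\epsilon\le1/2$, importance sampling with $s$ draws from an $\epsilon$-accurate distribution has error
\[
O\left(\frac{n^{5/2}}{s^2}+\frac{\epsilon\,n^{3/2}}{s}\right).
\]
\end{theorem}

The analysis in~\cite{DPPR17} gives $O(n^{3/2}/s+\epsilon n/\sqrt s)$. The table lists the number of draws that each bound needs for a small constant error.
\begin{center}
\begin{tabular}{l|cc}
 & \cite{DPPR17} & Theorem~\ref{thm:upper}\\ \hline
$\epsilon\le n^{-1/4}$ & $n^{3/2}$ & $n^{5/4}$\\
$\epsilon$ constant & $n^{2}$ & $n^{3/2}$
\end{tabular}
\end{center}
With exact scores, $O(n^{5/4}\delta^{-1/2})$ draws give error $\delta$. By Theorem~\ref{thm:lower}, this is optimal among independent schemes up to a factor $O(\sqrt{\log(1/\delta)})$ for $n^{-1/6}\le\delta\le1/2$. For importance sampling itself, both terms are necessary, with no logarithmic loss and no upper limit on $s$.

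\begin{theorem}\label{thm:tight}
For all sufficiently large $n$, all $s\ge n^{5/4}$ and all $0\le\epsilon\le1/2$, there is an $n$-vertex multigraph and an $\epsilon$-accurate distribution for which importance sampling with $s$ draws has error $\Omega(\min\{1,\,n^{5/2}/s^2+\epsilon n^{3/2}/s\})$.
\end{theorem}

These theorems concern the size of the sample, and we claim no new running time for generating trees. The proof of Theorem~\ref{thm:lower} uses bipartiteness, and we do not prove it for $K_n$.

\subsection{Prior Work}

\subsubsection{Determinant-Preserving Sparsification}

The closest work is~\cite{DPPR17}, which extends Janson's second moment computation~\cite{Jan94} to general graphs. Later papers construct these sparsifiers faster in order to count spanning trees~\cite{CGP18,LY26}. The running time of Li and Yang~\cite{LY26} is $\widetilde O(|E|+n^{3/2})$ for constant accuracy and polynomially bounded weights, and their sparsifiers still use at least $n^{3/2}$ draws. For the tree distribution we know of no earlier upper bound below $n^{3/2}$, and of no polynomially superlinear lower bound.

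\subsubsection{Sampling Spanning Trees}

Approximately random spanning trees can be generated in nearly linear time~\cite{ALOVV21}. Sampling inside a random subset of the ground set is also known as intermediate sampling or domain sparsification. It has been used with a rejection step~\cite{Der19} and as a step of a Markov chain~\cite{AD20,ADVY22}. Anari, Liu and Vuong~\cite{ALV22} use polylogarithmically many rounds of $O(n)$ edges each, where each round's sample includes the tree from the previous round. Theorem~\ref{thm:lower} shows that these rounds cannot be replaced by one independent sample of nearly linear size.

\subsubsection{Spanning Trees and Product Measures}

For a product scheme, $\nu$ is the averaged law of a spanning tree in a random environment. The diameter and local limit of such trees have been studied for i.i.d.\ weights~\cite{MSS24,Mak24}. Babson et al.~\cite{BDI24} compare minimum spanning trees under product measures with the uniform tree. M\'esz\'aros and Peled~\cite{MP26} couple the uniform tree of a graph of large minimum degree with its random $1$-out subgraph so that $o(n)$ edges differ in expectation. Our question is on a finer scale: near the threshold, the statistic that separates $\nu$ from $\mu_G$ moves by only about $\sqrt n$.

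\subsection{Organization}

Section~\ref{sec:background} collects known facts. Section~\ref{sec:sketch} outlines the arguments and credits the ideas they borrow. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:tight} prove Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:tight}. Appendix~\ref{sec:deferred} proves three auxiliary lemmas for the lower bound.

\section{Background}\label{sec:background}

Graphs may have parallel edges but no loops. Throughout, $r=n-1$, $\mu=\mu_G$, and all implied constants are absolute. Matrix norms are operator norms, and $x_+=\max\{x,0\}$. Merging the copies of an edge in $H$ by adding their weights does not change $\nu$.

\subsection{Spanning Trees and Leverage Scores}

Let $L$ be the Laplacian of $G$ and $\chi_e$ the signed incidence vector of $e$, with one fixed vertex deleted from both. The matrix-tree theorem says that $\cT_G=\det L$. The vectors $v_e=\sqrt{w_e}\,L^{-1/2}\chi_e\in\mathbb R^r$ satisfy
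\[
\sum_ev_ev_e^\top=I,\qquad \mu(T)=\det\Big(\sum_{e\in T}v_ev_e^\top\Big).
\]
The \emph{leverage score} of $e$ is $\tau_e=\|v_e\|^2=\Pr_\mu[e\in T]$. These scores sum to $r$.

\begin{fact}[\cite{BP93}]\label{fact:neg}
For every edge set $F$, $\Pr_\mu[F\subseteq T]\le\prod_{e\in F}\tau_e$.
\end{fact}

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{fact:chernoff}
Let $A=\sum_iy_iy_i^\top$, where the $y_i\in\mathbb R^r$ are independent, $\|y_i\|^2\le a$ and $\E A=I$. Then $\Pr[\|A-I\|>1/4]\le2r\,\ee^{-1/(48a)}$.
\end{fact}

\subsection{Edge Exchanges}

An \emph{exchange} replaces a spanning tree $T$ by a spanning tree $T-e+f$. A function on trees is \emph{$K$-Lipschitz} if every exchange changes it by at most $K$.

\begin{fact}[\cite{FM92}; see also~\cite{PP14}]\label{fact:couple}
In any connected weighted multigraph, if $0<\tau_e<1$, then the tree distributions conditioned on $e\in T$ and on $e\notin T$ can be coupled so that the two trees differ by one exchange.
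\end{fact}

The \emph{down-up walk} removes a uniformly random edge $e$ from $T$, and adds an edge $f$ with probability proportional to $\mu(T-e+f)$. It is reversible with respect to $\mu$, and its spectral gap is at least $1/r$. We use this in the following form.

\begin{fact}[\cite{ALOV19}]\label{fact:gap}
Let $T\sim\mu$, and let $T'$ be one step of the down-up walk from $T$. For every function $\psi$,
$\Var_\mu\psi\le r\,\E\big[(\psi(T)-\psi(T'))_+^2\big]$.
\end{fact}

\subsection{Gaussian Fields}\label{subsec:gauss}

For a real positive definite $N\times N$ matrix $Q$, the function $\pi^{-N}\det(Q)\,\ee^{-z^*Qz}$ is a probability density on $\mathbb C^N$. Under it, $|\ell(z)|^2$ is exponentially distributed for every nonzero linear functional $\ell$. Completing the square writes $z_j$ as a linear function of the other coordinates plus a variable $\xi$. This $\xi$ is independent of the other coordinates and has density proportional to $\ee^{-Q_{jj}|\xi|^2}$, so $\E|\xi|^2=1/Q_{jj}$.

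\section{Sketch of the Results}\label{sec:sketch}

This section is informal, and the proofs do not depend on it. Let $k\approx s/n$.

\subsection{Where the Exponent Comes From}

In the coordinates $v_e$, each draw is a rank one matrix of trace about $1/k$. Let $X_T$ be the sum of these matrices over a tree $T$. Then $\nu(T)/\mu(T)$ is proportional to $\E[1/\det(X_T+B)]$, where $B\approx I$ comes from the draws that $T$ does not use. The fluctuations of $\det B$ are what force $n^{3/2}$ draws for the tree count. But they are shared by all trees, so they should not affect $\nu$. Replacing $B$ by $I$ leaves
\[
-\log\det(I+X_T)=-\operatorname{tr}X_T+\tfrac12\operatorname{tr}X_T^2-\cdots.
\]
With exact leverage scores, the first term is the same for all trees. The second is a sum of about $n$ contributions of size $k^{-2}$, so it should fluctuate by $\sqrt n/k^2\approx n^{5/2}/s^2$.

To prove this, we bound the change in $\nu/\mu$ under one exchange and apply Fact~\ref{fact:gap}. The main step estimates the expected inverse of the sampled matrix given the output tree. It adapts the leave-one-out calculation from the study of inversion bias~\cite{DLDM21} to this conditional law, under which the draws are dependent.

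\subsection{Arbitrary Weights}

No such expansion is available for a general scheme. With widely spread weights, for example, $\mu_H$ is concentrated on a maximum weight tree. We look at leaves instead. In the uniform tree of $K_{m,m}$, the leaves on one side attach to the other side like balls thrown uniformly into bins. (Reattaching leaves is a familiar operation on uniform trees; see e.g.~\cite{BMS26}.) We show that under $\nu$, each bin receives its balls at a random rate, which on average is $\Omega(1/k)$ away from the correct rate. By convexity this creates $\Omega(n/k^2)$ extra empty bins, as in coincidence tests for uniformity~\cite{Pan08}. The noise in this count is only $O(\sqrt n)$.

The random rate comes from the classical representation of a reciprocal determinant, here $1/\cT_H$, as a Gaussian integral. Given the Gaussian field, the leaves choose independently. If an edge is rarely sampled, its weight has large relative variance, and this makes its probability sensitive to the field. All these sensitivities have the same sign, so no choice of weights can cancel them.

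\section{Lower Bound for Independent Schemes}\label{sec:lower}

In this section $G=K_{m,m}$ and $n=2m$. Most of the work goes into the following statement about product schemes.

\begin{theorem}\label{thm:bias}
Let $W_e$ be independent nonnegative weights on $K_{m,m}$ with $\sum_e\Pr[W_e>0]\le km$, where $1\le k\le m/10$. Suppose they are almost surely positive on some fixed spanning tree. Then there is an $8$-Lipschitz function $Z$ with
\[
\E_\nu Z-\E_\mu Z\ge c_1\frac{n}{k^2}-5k,
\]
where $c_1>0$ is an absolute constant.
\end{theorem}

We proceed in four steps.
\begin{enumerate}
\item Section~\ref{subsec:stat} defines $Z$ and bounds its mean under $\mu$.
\item Section~\ref{subsec:indep} shows that under $\nu$, the number of leaves at a vertex is a mixture of sums of independent rare indicators.
\item Section~\ref{subsec:fluct} shows that the means of these sums must fluctuate, and proves Theorem~\ref{thm:bias}.
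\item Section~\ref{subsec:tv} turns the gap in expectation into Theorem~\ref{thm:lower}.
\end{enumerate}

\subsection{The Test Statistic}\label{subsec:stat}

Set $\kappa=2k/m\le1/5$ and $\gamma=10^{-4}$. Call an edge \emph{rare} if $\Pr[W_e>0]\le\kappa$. At least $m^2/2$ edges are rare. The edges of the fixed tree are not, so every vertex has a non-rare edge of positive weight.

Let $D_v=\sum_{e\ni v}W_e$, and choose a quantile $t_v$ with
\[
\Pr[D_v<t_v]\le\gamma\le\Pr[D_v\le t_v].
\]
Orient each rare edge from $i$ to $j$ so that $t_i\ge t_j$, breaking ties arbitrarily. Let $S_j$ be the set of in-neighbors of $j$. These sets are deterministic, and $\sum_j|S_j|\ge m^2/2$.

Let $N_j(T)$ be the number of $i\in S_j$ that are leaves of $T$ attached to $j$, and let $\lambda_j=\E_\mu N_j$. Our statistic is
\[
Z(T)=\sum_{j\in V}\Big(\one[N_j=0]-\ee^{-\lambda_j}+\ee^{-\lambda_j}(N_j-\lambda_j)\Big).
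\]

\begin{lemma}\label{lem:null}
The function $Z$ is $8$-Lipschitz, and $\E_\mu Z\le1$. Moreover $\lambda_j\le1$ for all $j$, and $\sum_j\lambda_j\ge n/11$.
\end{lemma}

\begin{proof}
An exchange alters the neighborhoods of at most four vertices. Each of them is counted in at most one $N_j$ before the exchange and at most one after. Each summand of $Z$ is $1$-Lipschitz in $N_j$, so $Z$ is $8$-Lipschitz.

Since $K_{a,b}$ has $a^{b-1}b^{a-1}$ spanning trees, a given vertex is a leaf with probability $q=(1-1/m)^{m-1}\ge1/\ee$. Two given vertices on the same side are both leaves with probability $(1-2/m)^{m-1}\le q^2$. By symmetry $\lambda_j=q|S_j|/m\le1$, and so $\sum_j\lambda_j\ge n/(4\ee)\ge n/11$.

Let $L_j$ be the number of leaves in $S_j$. By the above, $\E L_j=m\lambda_j$ and $\Var L_j\le m$. Given the set of leaves on the side opposite $j$ and the rest of the tree, these leaves attach independently and uniformly. Hence, by Taylor's theorem,
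\[
\Pr_\mu[N_j=0]=\E(1-1/m)^{L_j}\le\E\,\ee^{-L_j/m}\le\ee^{-\lambda_j}+\frac{\Var L_j}{2m^2}\le\ee^{-\lambda_j}+\frac1n .
\]
Summing over $j$ gives $\E_\mu Z\le1$.
\end{proof}

\subsection{Conditional Independence of the Leaves}\label{subsec:indep}

Fix a vertex $j$. Let $X$ be its side and $Y$ the other side. For a tree $T$, let $U\subseteq Y$ be the set of its leaves in $Y$, and call $T-U$ its \emph{core}. The trees with a given core correspond exactly to the maps from $U$ to $X$.

Fix $o\in X\setminus\{j\}$. For $z\in\mathbb C^X$ with $z_o=0$, and $i\in Y$, define
\[
Q_i(z)=\min_{\zeta\in\mathbb C}\sum_{l\in X}W_{il}|z_l-\zeta|^2,\qquad z^*Qz=\sum_{i\in Y}Q_i(z).
\]
The matrix $Q$ is the Schur complement of the Laplacian of $H$ onto $X$, with row and column $o$ removed. As $Y$ is an independent set,
\begin{equation}\label{eq:schur}
\cT_H=\det(Q)\prod_{i\in Y}D_i .
\end{equation}
We enlarge the probability space. Given $W$, draw $T\sim\mu_H$, and independently draw $z$ with density $\pi^{1-m}\det(Q)\,\ee^{-z^*Qz}$.

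For $i\in S_j$, put
\[
d_i=D_i-W_{ij}>0,\qquad b_i=\frac{W_{ij}}{W_{ij}+d_i},\qquad \ell_i(z)=z_j-\frac1{d_i}\sum_{l\ne j}W_{il}z_l .
\]
Let $\E_i$ denote integration over $W_{ij}$ alone, under its original law, and define for $t\ge0$
\[
f_i(t)=\frac{\E_i\big[b_i\,\ee^{-td_ib_i}\big]}{\E_i\big[\ee^{-td_ib_i}\big]} .
\]
The function $f_i$ depends on the realized weights only through $d_i$. Let $\cF_j$ be the $\sigma$-field generated by $z$, the core, and all weights other than $(W_{ij})_{i\in S_j}$.

\begin{lemma}\label{lem:mixture}
Given $\cF_j$, the count $N_j$ is a sum of independent indicators indexed by $i\in S_j\cap U$, with means $f_i(|\ell_i(z)|^2)\le\kappa$.
\end{lemma}

\begin{proof}
Consider the density of $(W,T,z)$ with respect to the product of the law of $W$, counting measure and Lebesgue measure. By~\eqref{eq:schur} the determinants cancel, and the density is
\[
\pi^{1-m}\prod_{i\in Y}\Big(\frac{\ee^{-Q_i(z)}}{D_i}\prod_{l:\,il\in T}W_{il}\Big).
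\]
Apart from $z$, the $i$th factor involves only the weights and tree edges at $i$. So given $\cF_j$, the vertices of $U$ choose their neighbors independently. A vertex $i\in S_j\cap U$ chooses $l$ with probability proportional to $\E_i[\ee^{-Q_i(z)}W_{il}/D_i]$. These values sum over $l$ to $\E_i[\ee^{-Q_i(z)}]$.

Completing the square gives $Q_i(z)=Q_i'(z)+d_ib_i|\ell_i(z)|^2$, where $Q_i'$ is $Q_i$ with $W_{ij}$ set to $0$. The factor $\ee^{-Q_i'(z)}$ cancels, so $i$ chooses $j$ with probability $f_i(|\ell_i(z)|^2)$.

Finally, $f_i(t)$ is the mean of $b_i\in[0,1]$ under the law tilted by $\ee^{-td_ib_i}$. The tilt is largest at $b_i=0$, so the tilted probability of $b_i>0$ is at most $\kappa$.
\end{proof}

We write
\[
\Lambda_j=\E[N_j\mid\cF_j]=\sum_{i\in S_j\cap U}f_i(|\ell_i(z)|^2),\qquad \Delta_j=\E|\Lambda_j-\lambda_j| .
\]

\subsection{Fluctuations of the Conditional Mean}\label{subsec:fluct}

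Our goal here is the following bound.

\begin{lemma}\label{lem:fluct}
The average $\bar\Delta=\frac1n\sum_j\Delta_j$ is at least $\gamma/(8\cdot33^2\,k)$.
\end{lemma}

Given $W$, the variable $|\ell_i(z)|^2$ is exponential. Call its mean $\sigma_i$. The conditional mean of $f_i(|\ell_i(z)|^2)$ is then $F_i(\sigma_i)$, where
\[
F_i(\sigma)=\int_0^\infty f_i(\sigma x)\,\ee^{-x}\,dx .
\]
We first show that rarity forces $F_i$ to decrease at a definite rate.

\begin{lemma}\label{lem:slope}
For all $\sigma>0$, we have $-F_i'(\sigma)\ge\frac{d_i}{2\kappa}F_i(\sigma)^2$.
\end{lemma}

\begin{proof}
Drop the index $i$ from $f,F,d,b$, and write $\langle\cdot\rangle_t$ for the tilted mean. The tilted probability of $b>0$ is at most $\kappa$, so $\langle b\rangle_t^2\le\kappa\langle b^2\rangle_t$ by Cauchy--Schwarz. The denominator of $f$ lies in $[1-\kappa,1]$. Therefore
\[
-f'(t)=d\big(\langle b^2\rangle_t-\langle b\rangle_t^2\big)\ge(1-\kappa)\,d\,\E_i[b^2\ee^{-tdb}],\qquad f(t)\le\frac{\E_i[b\,\ee^{-tdb}]}{1-\kappa}.
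\]
Set $t=\sigma x$, and integrate these two bounds against $x\ee^{-x}$ and $\ee^{-x}$ respectively. With one more use of Cauchy--Schwarz,
\[
-F'(\sigma)\ge(1-\kappa)\,d\,\E_i\frac{b^2}{(1+\sigma db)^2}
\ge\frac{(1-\kappa)d}{\kappa}\Big(\E_i\frac{b}{1+\sigma db}\Big)^2
\ge\frac{(1-\kappa)^3d}{\kappa}F(\sigma)^2 .
\]
Since $\kappa\le1/5$, we have $(1-\kappa)^3\ge1/2$.
\end{proof}

All the functionals $\ell_i$ contain $z_j$, so the randomness of this one coordinate moves all terms of $\Lambda_j$ together.

\begin{lemma}\label{lem:tilt}
For every $W$ and $T$,
\[
\E\big[\,|\Lambda_j-\lambda_j|\;\big|\;W,T\big]\ge\frac1{4\kappa}\sum_{i\in S_j\cap U}\frac{d_i}{D_j}F_i(\sigma_i)^2 .
\]
\end{lemma}

\begin{proof}
Condition on $W$ and $T$, so that only $z$ is random. Let $\xi$ be the part of $z_j$ that is independent of the other coordinates, as in Section~\ref{subsec:gauss}. Let $h=2\ee^{-Q_{jj}|\xi|^2}$. Then $\E h=1$ and $|h-1|\le1$.

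Reweighting by $h$ keeps $z$ Gaussian and halves the variance of $\xi$. Each $\ell_i(z)$ is $\xi$ plus a linear function of the other coordinates, so its variance drops from $\sigma_i$ to $\sigma_i-1/(2Q_{jj})$. Thus
\[
\E|\Lambda_j-\lambda_j|\ge\E\big[(h-1)(\Lambda_j-\lambda_j)\big]=\sum_{i\in S_j\cap U}\Big(F_i\big(\sigma_i-\tfrac1{2Q_{jj}}\big)-F_i(\sigma_i)\Big).
\]
By Lemma~\ref{lem:slope}, $F_i$ is nonincreasing and the $i$th term is at least $d_iF_i(\sigma_i)^2/(4\kappa Q_{jj})$. Taking $\zeta=0$ in the definition of each $Q_i$ shows that $Q_{jj}\le D_j$.
\end{proof}

This bound is useful when $d_i\ge D_j$, which is why we oriented edges toward the smaller quantile. We also need to know that deleting a rare edge seldom leaves a degree below its quantile. The next lemma is proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:weak}
For every vertex $i$,
\[
\sum_{j:\ ij\text{ rare}}\E\Big[\frac{W_{ij}}{D_i}\,\one[D_i-W_{ij}<t_i]\Big]\le\frac1{33}.
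\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Fix $j$, and let $\cB$ be the event $D_j\le t_j$. It has probability at least $\gamma$. Split $\Lambda_j=\Lambda_j^++\Lambda_j^-$, where $\Lambda_j^+$ contains the terms with $d_i\ge t_i$. On $\cB$, these terms have $d_i\ge t_i\ge t_j\ge D_j$. There are at most $m$ of them, and $4\kappa m=8k$. So Lemma~\ref{lem:tilt} and Cauchy--Schwarz give, on $\cB$,
\[
\E\big[\,|\Lambda_j-\lambda_j|\;\big|\;W,T\big]\ge\frac1{8k}\,\E[\Lambda_j^+\mid W,T]^2 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:strong}
\Delta_j\ge\frac\gamma{8k}\,\E[\Lambda_j^+\mid\cB]^2 .
\end{equation}

We next bound $\Lambda_j^-$. Each $f_i$ is nonincreasing, and $f_i(0)=\E_ib_i$ is a function of $d_i$. Since $d_i$ involves no edge at $j$, it is independent of $\cB$. Hence
\[
\E[\Lambda_j^-\mid\cB]\le\omega_j:=\sum_{i\in S_j}\E\big[b_i\one[d_i<t_i]\big],
\]
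and $\sum_j\omega_j\le n/33$ by Lemma~\ref{lem:weak}. Also $\E[\Lambda_j\mid\cB]\ge\lambda_j-\Delta_j/\gamma$. Substituting into~\eqref{eq:strong},
\[
\Delta_j\ge\frac\gamma{8k}\big(\lambda_j-\omega_j-\Delta_j/\gamma\big)_+^2 .
\]
Average over $j$, using Lemma~\ref{lem:null} and the convexity of $x\mapsto x_+^2$:
\[
\bar\Delta\ge\frac\gamma{8k}\Big(\frac2{33}-\frac{\bar\Delta}\gamma\Big)_+^2 .
\]
If $\bar\Delta\le\gamma/33$, this is the claimed bound. Otherwise the bound holds because $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For numbers $q_i\in[0,\kappa]$ with sum $\Lambda$,
\[
\prod_i(1-q_i)\ge\ee^{-\Lambda}-\sum_i\big(\ee^{-q_i}-1+q_i\big)\ge\ee^{-\Lambda}-\kappa\Lambda .
\]
Let $\varphi(x)=\ee^{-x}-1+x$. By Lemma~\ref{lem:mixture}, the $j$th summand of $Z$ has expectation at least
\[
\ee^{-\lambda_j}\,\E\varphi(\Lambda_j-\lambda_j)-\kappa\,\E N_j .
\]
The function $\varphi$ is convex and satisfies $\varphi(x)\ge\varphi(|x|)\ge0$. Also $\lambda_j\le1$ and $\sum_jN_j\le n$. Jensen's inequality therefore gives
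\[
\E_\nu Z\ge\frac n\ee\,\varphi(\bar\Delta)-\kappa n=\frac n\ee\,\varphi(\bar\Delta)-4k .
\]
Finally, $\varphi$ is increasing on $[0,\infty)$ and at least $x^2/3$ on $[0,1]$. The theorem follows from Lemma~\ref{lem:fluct} and $\E_\mu Z\le1\le k$.
\end{proof}

\subsection{From Expectations to Total Variation Distance}\label{subsec:tv}

We \emph{anchor} a scheme by adding to $H$ a fixed spanning tree whose edges have weight $\eta>0$. Two properties of anchored schemes are proved in Appendix~\ref{sec:deferred}. For deterministic weights, a stronger form of the first is due to Pemantle and Peres~\cite{PP14}.

\begin{lemma}\label{lem:conc}
Let $T$ be the output of an anchored independent scheme, or let $T\sim\mu$. For every $K$-Lipschitz $Z$ and every integer $t\ge1$,
\[
\Pr\big[\,|Z(T)-\E Z(T)|>5tK\sqrt n\,\big]\le4^{-t}.
\]
\end{lemma}

\begin{lemma}\label{lem:poisson}
In an anchored i.i.d.\ scheme, replacing the $s$ draws by a Poisson number of draws with mean $s$ changes the expectation of a $K$-Lipschitz function by at most $3Kn/\sqrt s$.
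\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu_\eta$ be the output law after anchoring. When $H$ is connected, its anchored tree distribution converges to $\mu_H$ as $\eta\to0$. So $\liminf_{\eta\to0}\nu_\eta(T)\ge\nu(T)$ for every $T$, by Fatou's lemma. As $d_{TV}(\mu,\nu)=\sum_T(\mu(T)-\nu(T))_+$, we get $\limsup_{\eta\to0}d_{TV}(\mu,\nu_\eta)\le\delta$. The function $x\log(\ee/x)$ is continuous and increasing on $[0,1]$. It therefore suffices to prove both claims for anchored schemes, with constants independent of $\eta$.

Let $\Gamma=n^{5/2}/s^2$. Assume $s\le c_0n^{4/3}$ for a small constant $c_0$. Otherwise $\Gamma\le c_0^{-2}$, and the first claim is trivial for large $C$.

Put $k=4s/n$, so that $1\le k\le m/10$. An anchored product scheme keeps at most $s+n-1\le km$ edges in expectation, so Theorem~\ref{thm:bias} applies to it. For an i.i.d.\ scheme, use a Poisson number of draws and merge the copies of each edge. This gives a product scheme of size $s$. We take the function $Z$ of its anchored version and apply Lemma~\ref{lem:poisson}. In both cases
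\[
\E_\nu Z-\E_\mu Z\ge\frac{c_1n^3}{16s^2}-\frac{20s}n-\frac{24n}{\sqrt s}.
\]
Here $s/n\le c_0^3\,n^3/s^2$ and $n/\sqrt s\le c_0^{3/2}\,n^3/s^2$. So for small $c_0$, the normalized statistic $\widehat Z=(Z-\E_\mu Z)/\sqrt n$ has
\[
g:=\E_\nu\widehat Z=\Omega(\Gamma).
\]

By Lemma~\ref{lem:conc}, the event $\widehat Z>g/2$ has probability $O(\ee^{-\Omega(g)})$ under $\mu$, and its complement has probability $O(\ee^{-\Omega(g)})$ under $\nu$. Hence $\delta\ge1-O(\ee^{-\Omega(g)})$, which proves the first claim.

For the second claim we may assume $\delta\le1/2$. Then $g=O(1)$ by the previous bound. By Lemma~\ref{lem:conc} there are constants $c',C'$ with $\Pr[|\widehat Z|\ge t]\le C'\ee^{-c't}$ for all $t\ge0$, under both laws. Therefore
\[
g=\int_{\mathbb R}\Big(\Pr_\nu[\widehat Z>t]-\Pr_\mu[\widehat Z>t]\Big)dt\le\int_{\mathbb R}\min\{\delta,\,C'\ee^{-c'|t|}\}\,dt=O\big(\delta\log(\ee/\delta)\big).\qedhere
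\]
\end{proof}

\section{Upper Bound for Importance Sampling}\label{sec:upper}

We derive Theorem~\ref{thm:upper} from a bound for arbitrary sampling probabilities.

\begin{theorem}\label{thm:general}
Let $G$ be connected, and let $p$ be a distribution that is positive on every edge. Let $a$ and $a_0$ be the largest and smallest values of $\tau_e/(sp_e)$. Importance sampling with $s$ draws from $p$ has error $O\big(\sqrt n\,(a^2+a-a_0)\big)$.
\end{theorem}

In particular, one-sided estimates $p_e\ge\tau_e/(\rho r)$ already give error $O(\rho n^{3/2}/s)$.

We may assume $a\le1/8$ and $ra^4\le1$, since the bound is trivial otherwise. Put $x_e=v_e/\sqrt{sp_e}$. Then
\[
a_0\le\|x_e\|^2\le a,\qquad \sum_ep_e\,x_ex_e^\top=I/s .
\]
Taking traces gives $r/s\le a$. For draws $e_1,\dots,e_s$ and a tree $T$, let
\[
A=\sum_{i=1}^sx_{e_i}x_{e_i}^\top,\qquad X_T=\sum_{e\in T}x_ex_e^\top .
\]
Let $\cG$ be the event $\|A-I\|\le1/4$, on which $H$ is connected. Write $\beta(T)$ for the probability that $\cG$ fails given the output $T$. By Fact~\ref{fact:chernoff},
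\begin{equation}\label{eq:bad}
\nu(\perp)+\sum_T\nu(T)\beta(T)=\Pr[\cG^c]\le2a^{-4}\ee^{-1/(48a)}=O(a^4).
\end{equation}

\subsection{The Sample Conditioned on the Output}

The output tree uses $r$ of the draws. Call the other $s-r$ draws, in their original order, the \emph{spare} draws.

\begin{lemma}\label{lem:joint}
The probability that the output is $T$ and the spare draws are $g_1,\dots,g_{s-r}$ equals
\[
\frac{s!}{(s-r)!\,s^r}\cdot\frac{\mu(T)\prod_ip_{g_i}}{\det\big(X_T+\sum_ix_{g_i}x_{g_i}^\top\big)} .
\]
\end{lemma}

\begin{proof}
There are $s!/(s-r)!$ ways to place the edges of $T$ among the draws. Each resulting sequence has probability $\prod_{e\in T}p_e\prod_ip_{g_i}$. Given the sequence, the designated copies form the output with probability $\det X_T/\det A$. Finally, $\det X_T=\mu(T)/\prod_{e\in T}(sp_e)$.
\end{proof}

A single realization of $A^{-1}$ can deviate from $I$ by order $\sqrt a$. The next lemma determines its conditional mean $M_T=\E[\one_{\cG}A^{-1}\mid T]$ up to order $a$.

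\begin{lemma}\label{lem:inverse}
For every spanning tree $T$, $\|M_T-(I+X_T)^{-1}\|=O(a+\beta(T))$.
\end{lemma}

\begin{proof}
All expectations are conditional on $T$, and $\beta=\beta(T)$. Let $y_i=x_{g_i}$ and $C_i=A-y_iy_i^\top$. Note that $C_i\succeq X_T\succ0$. Let $\cG_i$ be the event $\|C_i-I\|\le3/8$. Since $a\le1/8$, we have $\cG\subseteq\cG_i\subseteq\{\|A-I\|\le1/2\}$. We compute the mean of
\[
\Sigma=\sum_{i=1}^{s-r}\one_{\cG_i}A^{-1}y_iy_i^\top
\]
in two ways.

On $\cG$ we have $\Sigma=I-A^{-1}X_T$. Also $\|\Sigma\|\le3$ always. Indeed, if any $\cG_i$ holds, then $\|A^{-1}\|\le2$, and every partial sum of the $y_iy_i^\top$ has norm at most $\|A\|\le3/2$. So
\begin{equation}\label{eq:first}
\E\Sigma=I-M_TX_T+O(\beta).
\end{equation}

Next fix $i$ and condition on the other spare draws. They determine $C_i$ and $\cG_i$. Let $\theta_g=1/(1+x_g^\top C_i^{-1}x_g)$ and $\bar\theta=\sum_gp_g\theta_g$. By Lemma~\ref{lem:joint} and the matrix determinant lemma, $g_i=g$ with probability $p_g\theta_g/\bar\theta$. By the Sherman--Morrison formula, $A^{-1}y_i=\theta_{g_i}C_i^{-1}y_i$. On $\cG_i$, every $\theta_g$ lies in $[1-2a,1]$. So on $\cG_i$, the conditional mean of $A^{-1}y_iy_i^\top$ is
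\[
C_i^{-1}\sum_gp_g\frac{\theta_g^2}{\bar\theta}\,x_gx_g^\top=\frac1s\big(C_i^{-1}+O(a)\big).
\]
On $\cG_i$ we also have $\|C_i^{-1}-A^{-1}\|\le4a$, so $\E[\one_{\cG_i}C_i^{-1}]=M_T+O(a+\beta)$. Summing over $i$, and using $r/s\le a$ and $\|M_T\|\le2$,
\begin{equation}\label{eq:second}
\E\Sigma=M_T+O(a+\beta).
\end{equation}

Equations~\eqref{eq:first} and~\eqref{eq:second} give $M_T(I+X_T)=I+O(a+\beta)$. Multiply on the right by $(I+X_T)^{-1}$, which has norm at most $1$.
\end{proof}

\subsection{The Effect of One Exchange}

Let $R(T)=\nu(T)/\mu(T)$, which is positive by Lemma~\ref{lem:joint}. For $e\in T$, let $u(T,e)=\min\{1,\,x_e^\top X_Tx_e\}$.

\begin{lemma}\label{lem:exchange}
For every exchange $T'=T-e+f$,
\[
\Big(1-\frac{R(T')}{R(T)}\Big)_+\le a-a_0+u(T,e)+O\big(a^2+\beta(T)\big).
\]
\end{lemma}

\begin{proof}
Condition on the output $T$, and let $A'=A-x_ex_e^\top+x_fx_f^\top$. Then $A'\succeq X_{T'}\succ0$, and Lemma~\ref{lem:joint} gives
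\[
\frac{R(T')}{R(T)}=\E\Big[\frac{\det A}{\det A'}\,\Big|\,T\Big].
\]
Write $q_{ef}=x_e^\top A^{-1}x_f$, and similarly $q_{ee}$ and $q_{ff}$. Since $q_{ef}^2\le q_{ee}q_{ff}$,
\[
\frac{\det A'}{\det A}=(1-q_{ee})(1+q_{ff})+q_{ef}^2\le1-q_{ee}+q_{ff}.
\]
Apply $1/y\ge2-y$ on $\cG$, and positivity outside $\cG$, to get
\[
\frac{R(T')}{R(T)}\ge1-\beta(T)+x_e^\top M_Tx_e-x_f^\top M_Tx_f .
\]
By Lemma~\ref{lem:inverse} and $I-X_T\preceq(I+X_T)^{-1}\preceq I$,
\[
1-\frac{R(T')}{R(T)}\le\|x_f\|^2-\|x_e\|^2+x_e^\top X_Tx_e+O\big(a^2+\beta(T)\big).
\]
The left side is also at most $1$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:moment}
$\sum_T\nu(T)\,\frac1r\sum_{e\in T}u(T,e)^2=O(a^4)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bad}, samples outside $\cG$ contribute $O(a^4)$. Fix draws satisfying $\cG$, and let $J\subseteq[s]$ be the random set of draws used by the tree. Draw $l$ has leverage score $x_{e_l}^\top A^{-1}x_{e_l}\le2a$ in $H$. By Fact~\ref{fact:neg}, given $i\in J$, any other draw lies in $J$ with probability at most $2a$, and any two others with probability at most $4a^2$.

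Let $c_l=\langle x_{e_i},x_{e_l}\rangle^2$. Then $c_l\le a^2$ and $\sum_lc_l=x_{e_i}^\top Ax_{e_i}\le2a$. Hence
\[
\E\Big[\Big(\sum_{l\in J\setminus\{i\}}c_l\Big)^2\,\Big|\,i\in J\Big]\le2a\sum_lc_l^2+4a^2\Big(\sum_lc_l\Big)^2\le20a^4 .
\]
As $x_{e_i}^\top X_Tx_{e_i}=\sum_{l\in J}c_l$ and $c_i\le a^2$, we get $\E[u(T,e_i)^2\mid i\in J]\le42a^4$. The claim follows from $\sum_i\Pr[i\in J]=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For all trees $T$ and $T'$,
\[
\mu(T)\Big(\sqrt{R(T)}-\sqrt{R(T')}\Big)_+^2\le\nu(T)\Big(1-\frac{R(T')}{R(T)}\Big)_+^2 .
\]
The bound in Lemma~\ref{lem:exchange} does not depend on the added edge, and the down-up walk removes a uniform edge. So Fact~\ref{fact:gap}, Lemma~\ref{lem:moment} and~\eqref{eq:bad} give
\[
\Var_\mu\sqrt R=O\big(r\,((a-a_0)^2+a^4)\big).
\]
Now $\E_\mu R=1-\nu(\perp)$. The standard bound on total variation by the Hellinger affinity yields
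\[
d_{TV}(\mu,\nu)^2\le1-\big(\E_\mu\sqrt R\big)^2=\Var_\mu\sqrt R+\nu(\perp),
\]
and $\nu(\perp)=O(a^4)$ by~\eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For an $\epsilon$-accurate distribution, $a\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac rs\le\frac{3n}s$ and $a_0\ge\frac{1-\epsilon}{1+\epsilon}\,a\ge(1-2\epsilon)a$. Substitute these into Theorem~\ref{thm:general}.
\end{proof}

\section{Tight Examples for Importance Sampling}\label{sec:tight}

Both examples for Theorem~\ref{thm:tight} are chains of small blocks joined at cut vertices. We first compute the bias within one block that receives $K$ draws.

\begin{lemma}\label{lem:k4}
Draw $K$ uniform edges of $K_4$ with equal weights. As $K\to\infty$, the output conditioned on success is a star with probability $\frac14+\Theta(K^{-2})$.
\end{lemma}

\begin{proof}
Let $P(y)=\sum_T\prod_{e\in T}y_e$ be the tree polynomial of $K_4$, and let $\psi=1/P$. By Lemma~\ref{lem:joint}, the probability of $T$ is proportional to $\E\psi(y+\one_T)$, where $y$ counts the $K-3$ spare draws when these are drawn uniformly.

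Put $t=(K-3)/6$. The event $\|y-t\one\|_\infty\le t^{2/3}$ fails with probability $\ee^{-\Omega(t^{1/3})}$, and $\psi(y+\one_T)\le1$ always. Since $\psi$ is homogeneous of degree $-3$, on this event
\[
\psi(y+\one_T)=\psi(y)+\sum_{e\in T}\partial_e\psi(y)+\frac12\sum_{e,f\in T}\partial_e\partial_f\psi(t\one)+o(t^{-5}).
\]
Take expectations over this event. By edge transitivity, the first two terms and the terms with $e=f$ do not depend on $T$.

For $e\ne f$ we have $\partial_e\partial_f\psi=2\,\partial_eP\,\partial_fP/P^3-\partial_e\partial_fP/P^2$. At $t\one$, $P=16t^3$ and all $\partial_eP$ are equal. There $\partial_e\partial_fP$ is $3t$ for adjacent edges and $4t$ for disjoint edges. A star has three adjacent pairs, while a path has two adjacent pairs and one disjoint pair. So the value for a star exceeds that for a path by $(1+o(1))/(256t^5)$, and both values are $(1+o(1))/(16t^3)$. There are $4$ stars and $12$ paths, which gives the claim.
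\end{proof}

\begin{lemma}\label{lem:pair}
Let $0\le\epsilon\le1/2$. Apply importance sampling with $K\ge1$ draws to two parallel unit edges, with probabilities $(1+\epsilon)/2$ and $(1-\epsilon)/2$. The first edge is output with probability at least $\frac12+\frac\epsilon{12K}$.
\end{lemma}

\begin{proof}
If a fraction $x$ of the draws are the first edge, it is output with probability
\[
g(x)=\frac{(1-\epsilon)x}{1+\epsilon-2\epsilon x}.
\]
We have $g(\E x)=1/2$ and $\Var x=(1-\epsilon^2)/(4K)\ge3/(16K)$. On $[0,1]$,
$g''(x)=4\epsilon(1-\epsilon^2)/(1+\epsilon-2\epsilon x)^3\ge8\epsilon/9$.
Taylor's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $k=s/n\ge n^{1/4}$. We use the standard fact that for $q\in\{1/4,1/2\}$, the laws $\mathrm{Bin}(N,q)$ and $\mathrm{Bin}(N,q+\alpha)$ are at distance $\Omega(\min\{1,\alpha\sqrt N\})$. This distance is attained by an upper tail event. By monotonicity, the same event has at least this advantage for independent coins whose means are all at least $q+\alpha$.

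Suppose first that $\epsilon\le1/k$. Take a chain of $\lfloor r/3\rfloor$ copies of $K_4$ and at most two bridges, and use exact leverage scores. With probability $1-O(n\ee^{-\Omega(k)})$, the sample is connected and every block receives $\Theta(k)$ draws. Given connectivity and the numbers of draws per block, the trees in different blocks are independent. By Lemma~\ref{lem:k4}, each $K_4$ yields a star with probability $\frac14+\Omega(k^{-2})$. Under $\mu$ they do so independently with probability $\frac14$. So the error is at least
\[
\Omega(\sqrt n/k^2)-O(n\ee^{-\Omega(k)})=\Omega(n^{5/2}/s^2),
\]
where we used $n\le k^4$. In this case $n^{5/2}/s^2\ge\epsilon n^{3/2}/s$.

Now suppose that $\epsilon>1/k$. Take a path with $r$ doubled edges, and use the scores $(1\pm\epsilon)/2$ in each pair. The same argument with Lemma~\ref{lem:pair} gives error at least
\[
\Omega(\min\{1,\epsilon\sqrt n/k\})-O(n\ee^{-\Omega(k)})=\Omega(\min\{1,\epsilon n^{3/2}/s\}).
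\]
In this case $\epsilon n^{3/2}/s$ is the larger of the two terms.
\end{proof}

\begin{thebibliography}{ALOVV21}
\small

\bibitem[AD20]{AD20} N.~Anari and M.~Derezi\'nski. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. FOCS, 2020.

\bibitem[ADVY22]{ADVY22} N.~Anari, M.~Derezi\'nski, T.-D.~Vuong and E.~Yang. Domain sparsification of discrete distributions using entropic independence. ITCS, 2022. arXiv:2109.06442.

\bibitem[ALOV19]{ALOV19} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC, 2019.

\bibitem[ALOVV21]{ALOVV21} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant and T.-D.~Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. STOC, 2021.

\bibitem[ALV22]{ALV22} N.~Anari, Y.~P.~Liu and T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.

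\bibitem[BDI+24]{BDI24} E.~Babson, M.~Duchin, A.~Iseli, P.~Poggi-Corradini, D.~Thurston and J.~Tucker-Foltz. Models of random spanning trees. Preprint, 2024.

\bibitem[BMS26]{BMS26} V.~Bitonti, L.~Michel and A.~Scott. Anticoncentration of random spanning trees in graphs with large minimum degree. arXiv:2603.17630, 2026.

\bibitem[BP93]{BP93} R.~Burton and R.~Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. \emph{Ann. Probab.} 21, 1993.

\bibitem[CGP+18]{CGP18} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani and J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.

\bibitem[Der19]{Der19} M.~Derezi\'nski. Fast determinantal point processes via distortion-free intermediate sampling. COLT, 2019.

\bibitem[DLDM21]{DLDM21} M.~Derezi\'nski, Z.~Liao, E.~Dobriban and M.~W.~Mahoney. Sparse sketches with small inversion bias. COLT, 2021.

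\bibitem[DPPR17]{DPPR17} D.~Durfee, J.~Peebles, R.~Peng and A.~B.~Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. FOCS, 2017. arXiv:1705.00985.

\bibitem[FM92]{FM92} T.~Feder and M.~Mihail. Balanced matroids. STOC, 1992.

\bibitem[Jan94]{Jan94} S.~Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. \emph{Combin. Probab. Comput.} 3, 1994.

\bibitem[LY26]{LY26} R.-H.~Li and Y.~Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.

\bibitem[Mak24]{Mak24} L.~Makowiec. Local limits of random spanning trees in random environment. arXiv:2410.16836, 2024.

\bibitem[MP26]{MP26} A.~M\'esz\'aros and Y.~Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.

\bibitem[MSS24]{MSS24} L.~Makowiec, M.~Salvi and R.~Sun. Random spanning trees in random environment. arXiv:2410.16830, 2024.

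\bibitem[Pan08]{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem[PP14]{PP14} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} 23, 2014.

\bibitem[SS11]{SS11} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.

\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Drop the index $i$, and let $j$ and $l$ range over the rare edges at this vertex. Some non-rare edge has positive weight, so all denominators below are positive. Define
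\[
g_j(x)=\E\frac{W_j}{W_j+x},\qquad \Psi=\sum_j\one[W_j=0]\,g_j(D).
\]
The variable $D-W_j$ is independent of $W_j$, and $\Pr[W_j=0]\ge4/5$. So the sum in the lemma is
\[
\sum_j\E\big[g_j(D-W_j)\one[D-W_j<t]\big]\le\tfrac54\,\E\big[\Psi\one[D<t]\big]\le\tfrac54\sqrt{\gamma\,\E\Psi^2}.
\]

The diagonal terms of $\E\Psi^2$ sum to at most $\sum_j\E g_j(D-W_j)=\E\sum_jW_j/D\le1$. The term for $j\ne l$ is at most
\[
\E\big[g_j(D-W_j-W_l)\,g_l(D-W_j-W_l)\big]=\E\Big[\frac{W_j}{D-W_l}\cdot\frac{W_l}{D-W_j}\Big].
\]
If $W_l\le W_j$, then $D-W_l\ge D/2$. By symmetry in $j$ and $l$, these terms sum to at most
\[
\E\Big[2\sum_j\frac{2W_j}D\sum_{l\ne j}\frac{W_l}{D-W_j}\Big]\le4 .
\]
Thus $\E\Psi^2\le5$, and $\frac54\sqrt{5\gamma}<1/33$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Scale so that $K=1$. In every case, $H$ is a fixed connected multigraph together with finitely many independent \emph{items}, each of which is a weighted edge or nothing. Let $\Phi(H)=\E_{\mu_H}Z$. Let $H^{-i}$ be $H$ without item $i$, and let $\tau_i$ be the leverage score of that item in $H$, or $0$ if it is absent. Conditioning $\mu_H$ on avoiding the item gives $\mu_{H^{-i}}$. So Fact~\ref{fact:couple} implies
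\begin{equation}\label{eq:influence}
|\Phi(H)-\Phi(H^{-i})|\le\tau_i,\qquad\text{and also}\qquad\sum_i\tau_i\le r .
\end{equation}

Consider the Doob martingale of $Z(T)$ in two phases. The first reveals the items one at a time. The second reveals, one edge of $H$ at a time, whether that edge lies in $T$.

In the first phase, revealing item $i$ does not change the conditional mean of $\Phi(H^{-i})$. The increment is therefore the change in the conditional mean of $\Phi(H)-\Phi(H^{-i})$. By~\eqref{eq:influence} it is at most $2$ in absolute value, and its conditional variance is at most the conditional mean of $\tau_i$.

In the second phase, the conditional law of $T$ is the tree distribution of a minor of $H$. By Fact~\ref{fact:couple}, the two possible next values of the martingale differ by at most $1$. So the conditional variance is at most the conditional probability that the edge lies in $T$.

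Hence, from any time onward, each phase contributes at most $r$ to the conditional expectation of the sum of the remaining squared increments. By Doob's maximal inequality, from any stopping time the martingale later moves by more than $3\sqrt n$ with conditional probability at most $2r/(9n)\le1/4$. Stop at each such move and start again. Each move has length at most $3\sqrt n+2\le5\sqrt n$. A total deviation above $5t\sqrt n$ therefore requires at least $t$ moves, which has probability at most $4^{-t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Scale so that $K=1$, and let $\zeta(t)$ be the expectation of the function with $t$ draws. By~\eqref{eq:influence} and the exchangeability of the draws, $|\zeta(t)-\zeta(t-1)|\le r/t$. So for $P\sim\mathrm{Poisson}(s)$,
\[
|\zeta(P)-\zeta(s)|\le\frac{r\,|P-s|}{\min\{P,s\}+1}\le r\,|P-s|\Big(\frac1{P+1}+\frac1s\Big).
\]
We have $\E(P-s)^2=s$ and $\E(P+1)^{-2}\le2\,\E\frac1{(P+1)(P+2)}\le2/s^2$. By Cauchy--Schwarz, the right side has expectation at most $(\sqrt2+1)\,r/\sqrt s\le3n/\sqrt s$.
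\end{proof}

\end{document}
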